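# Cherry-picking That Leaves No Trace: Sharp Limits for Tables of Results

Claude

*Autonomous unpublished manuscript*

## Abstract

A reporter who chooses which results to publish can claim an improvement that does not exist. Komiyama and Maehara studied two remedies, a conservative $p$-value and an inspector who draws fresh results. We determine how far these can be improved when the report is an $n\times m$ table whose rows and columns are both chosen from an $N\times M$ pool of independent unit-variance normal results. Consider square tables and pools with $n\to\infty$ and $N/n\to\infty$. The cutoff of the conservative $p$-value is asymptotic to $2\sqrt{\log(N/n)/n}$. For any positive mean smaller by a constant factor, a reporter can select from pure noise a table within total variation $o(1)$ of an honest table with that mean. Hence no test improves the leading constant, and in this range the report adds nothing to the inspector's own results. A polynomial-time reporter does the same below $1/\sqrt2$ times the cutoff, and this constant is sharp among noise-stable reporters. We also obtain both thresholds for rectangular tables under a mild growth condition.

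## 1 Introduction

Empirical claims in machine learning usually rest on a table. Its rows are datasets, its columns are settings such as seeds or hyperparameters, and its entries compare a new algorithm with an old one. The reader sees the table but not the rows and columns that were left out.

Komiyama and Maehara [KM18] modeled a reporter who publishes $n$ of $N$ normal results. They showed that such selection invalidates the standard $p$-value. Their conservative $p$-value restores validity by comparing the reported average with the best average that selection could produce, at a large cost in power. They therefore proposed an inspector who checks the report against fresh results.

Both remedies use only the average of the report. One may hope to do better, because selection should also distort the variance, the tails, or the dependence between entries. To rule this out, one must construct a reporter who reproduces the entire joint law of an honest table. This is delicate when both rows and columns are selected, since $n+m$ choices must give the right law to $nm$ entries. We construct such reporters and prove that they are optimal.

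**Contributions:** The results are asymptotic and concern independent normal entries of known variance. Unless stated otherwise, the table and both selection ratios grow as in Assumption 2.

- **Can the conservative $p$-value be improved?** We find the smallest improvement that any test can certify, including its constant (Theorems 1 and 2). For square tables the conservative $p$-value is optimal. For sufficiently elongated tables it is not, and we give the exact condition.
- **Does the report help the inspector?** Below this threshold, the best power is asymptotically that of a test which discards the report (Theorem 3).
- **Is undetectable selection feasible?** We give a polynomial-time reporter that succeeds up to a second explicit threshold (Theorem 4). It also shows that, for square tables with a fixed selection ratio greater than one, the conservative $p$-value is optimal up to a factor depending on that ratio (Theorem 5).
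- **Can a test exploit the limits of the reporter?** Above the second threshold, a simple test defeats every noise-stable reporter (Theorem 6). Our fast reporter is noise-stable, so the threshold is sharp in this class. We do not prove this for all polynomial-time reporters.

### 1.1 Related work

**Selection from a list** is studied in [KM18, DOS21], and sampling designed to evade an auditor in [FHM20]. Minimax theory under deletion of samples appears in [MVB+24, VPHK26, VPJ26]. The observation that the tails of the pool constrain a selected sample, which our counting test uses, appears in [MVB+24]. In these models the reporter does not select the rows and columns of a common array.

**Large average submatrices:** Take a square table with $n=N^{o(1)}$, and measure averages in units of $\sqrt{2\log N/n}$. The largest average is $\sqrt2$ [BDN17]. A greedy algorithm reaches $4/3$ [GL18], which is optimal among online algorithms [BGG25]. These results control one statistic of the selected table. We control its law, and the corresponding constants are $\sqrt2$ for unrestricted reporters and $1$ for stable ones.

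**Planted submatrices:** The closest earlier result is [BI13, Theorem 2.2]. It shows that a planted submatrix of mean $\mu$ below the conservative cutoff is undetectable, under conditions that include $\mu^2n^2m^2=o(NM)$ and $n\log(N/n)\asymp m\log(M/m)$. Posterior sampling converts it into the corresponding case of Theorem 2. For square tables this reaches the cutoff only when $n^3\log(N/n)=o(N^2)$. We remove the first condition by planting a signal whose row and column sums vanish. This uses the idea of quiet planting [KZ09] and the truncated second moment method of [BI13, BMV+18, PWB20]. Without the second condition the threshold itself can change, and we attain it by a new two-sided form of rejection sampling.

**Stable algorithms:** The proof of Theorem 6 adapts the overlap argument of [RV17, Wei22] and uses a correlation inequality of [HS25].

## 2 Problem Setup

The *pool* is a matrix $X\in\mathbb R^{N\times M}$, where $X_{ij}$ is the measured improvement on dataset $i$ in setting $j$.

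**Assumption 1** (Normality). The entries of $X$ are independent $\mathcal N(\mu,1)$. The pool is *null* if $\mu=0$.

A *reporter* uses $X$ and an independent random seed to choose a set $I$ of $n$ rows and a set $J$ of $m$ columns. The *report* is the array $Y=X_{I\times J}$. The model of [KM18] is the case $m=M=1$. An honest reporter chooses without looking at $X$, so its report has the law $Q_\mu=\mathcal N(\mu,1)^{\otimes nm}$. A *line* is a row or a column. We write $\phi$ and $\bar\Phi$ for the standard normal density and survival function, and put

$$k=\log\frac Nn,\qquad l=\log\frac Mm,\qquad a=nk,\qquad b=ml,\qquad h=\max\Big(0,\log\frac nb\Big).$$

**Assumption 2** (Large tables). We have $n,m,k,l\to\infty$, $a\ge b$, and $\log l=o(k)$.

The condition $a\ge b$ only fixes the orientation of the table. The last condition is also imposed in [BI13]. Assumption 2 covers every *square* case, meaning $n=m$ and $N=M$, in which $n\to\infty$ and $N/n\to\infty$. Throughout, $\epsilon,\alpha\in(0,1)$ are fixed, and $\mu$ may depend on the dimensions.

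### 2.1 Testing

A test reads the report and either *approves* the claimed innovation or does not. It may know $N$ and $M$. As in [KM18], power is measured on honest reports.

**Definition 1** (Certifying and forging). A test *certifies* $\mu$ against a class of reporters if its approval probability tends to one under $Q_\mu$, and tends to zero on a null pool for every reporter in the class. A reporter *forges* $\mu$ if, on a null pool, the total variation distance between the law of its report and $Q_\mu$ tends to zero.

The *conservative $p$-value* is the probability that a null pool contains an $n\times m$ subtable whose average is at least that of $Y$. Our results involve three thresholds:

$$\mu_{\rm con}=\sqrt{\frac{2(a+b)}{nm}},\qquad \mu_*=\sqrt{\frac2m}\Big(\sqrt{k+\tfrac bn+h}-\sqrt h\Big),\qquad \mu_{\rm st}=\sqrt{\frac2m}\Big(\sqrt{k+h}-\sqrt h\Big).$$

For square tables under Assumption 2, eventually $\mu_{\rm con}=\mu_*=\sqrt2\,\mu_{\rm st}=2\sqrt{\log(N/n)/n}$.

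## 3 Conservative $p$-value and a Sharper Test

**Theorem 1** (Statistical power). *Under Assumptions 1 and 2, the following hold.*

1. *The power of the conservative $p$-value at level $\alpha$ tends to one if $\mu\ge(1+\epsilon)\mu_{\rm con}$, and to zero if $\mu\le(1-\epsilon)\mu_{\rm con}$.*
2. *A test based on the row sums certifies every $\mu\ge(1+\epsilon)\mu_*$ against all reporters.*

The second test approves if the average is large, or if $b<n$ and at least $8b$ rows are outstanding. Choosing the columns can create only $O(b)$ outstanding rows, whereas a tall honest table contains many more.

## 4 Forged Tables

**Theorem 2** (Undetectable selection). *Under Assumptions 1 and 2, every $\mu$ with $0<\mu\le(1-\epsilon)\mu_*$ can be forged.*

Thus $\mu_*$ is the exact threshold over all tests. We have $\mu_*/\mu_{\rm con}=\sqrt{1+r}-\sqrt r$ with $r=h/(k+b/n)$, and $h>0$ implies $b/n<1$. Therefore **the conservative $p$-value attains the optimal constant if and only if $h=o(k)$**. In contrast, for $m=\sqrt n$, $N=n^2$ and $M=m^2$, the ratio tends to $\sqrt{3/2}-\sqrt{1/2}\approx0.52$.

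### 4.1 Inspector

The inspector of [KM18] also sees $N_I$ independent $\mathcal N(\mu,1)$ results, drawn after the report, where $\mu$ is the true improvement.

**Theorem 3** (Limit of the inspector). *Suppose that $\mu>0$ can be forged, and let $N_I$ be arbitrary. Put $\Pi=\bar\Phi\big(\bar\Phi^{-1}(\alpha)-\mu\sqrt{N_I}\big)$.*

1. *An inspector who approves every reporter with probability at most $\alpha$ when the true improvement is zero has power at most $\Pi+o(1)$ at $\mu$.*
2. *An inspector who accuses an honest reporter of true improvement $\mu$ with probability at most $\alpha$ accuses the forger with probability at most $\Pi+o(1)$.*

The value $\Pi$ is the power of the $z$-test on the fresh results alone. In the forgeable range, an inspector therefore needs order $\mu^{-2}$ fresh results however large the report is. This is the scale of the guarantee in [KM18, Theorem 5].

## 5 Reporters with Limited Computation

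### 5.1 A fast reporter

A first attempt is to fix the columns and choose rows by rejection sampling. For large $n$ this can fail, because an honest table has a few rows better than any row of the pool. Our reporter decides on a promising row early, before its likelihood ratio becomes too large. The later choice of columns then supplies the rest of that row. Columns are treated in the same way.

**Algorithm 1.** The inputs are $\mu>0$ and a constant $\eta\in(0,1/12]$. Set

$$T=\lceil\sqrt m\rceil,\qquad p=\frac{n+n^{2/3}}N,\qquad q=\frac{m+m^{2/3}}M,\qquad \bar m=m+2m^{2/3}.$$

Draw the following independently and uniformly:

- for each line, a *coin* $U\in[0,1]$;
- for each row, a *level* in $[(1-3\eta)k,(1-2\eta)k]$;
- for each column, a level in $[(1-3\eta)l,(1-2\eta)l]$ and a *deadline* in $\{1,\dots,T\}$.

Keep lists of accepted rows and columns, initially empty. The *path* of an undecided line consists of the partial sums of $\mu X_{ij}-\mu^2/2$ along the list of the other kind. Its *score* $S$ is the full sum. The line is *urgent* if its path has reached its level; for a row, only the first $\bar m$ steps count.

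To *decide* a row, accept it if $U\le pe^S$ and otherwise discard it permanently. For a column use $qe^S$. Lines accepted together are appended in order of index. For $t=1,\dots,T$:

1. Decide each undecided column that is urgent or has deadline $t$.
2. Decide each undecided row that is urgent. If $t=T$, decide all remaining rows.

Let $\hat I,\hat J$ be the accepted sets. Report the $n$ rows and $m$ columns of smallest index in them, or any fixed table if there are too few.

**Definition 2** (Stability). Let $X,Z$ be independent null pools and $X'=e^{-s}X+\sqrt{1-e^{-2s}}Z$. Let $(I,J)$ and $(I',J')$ be a reporter's choices on $X$ and $X'$ with the same seed. Their *distance* is $|I\setminus I'|/n+|J\setminus J'|/m$. The reporter is *stable* if this distance tends to zero in probability for some sequence $s$ with $sa\to\infty$.

For example, suppose that $(\mathbf 1_I/\sqrt n,\mathbf 1_J/\sqrt m)$ is within $o(1)$ in $L^2$ of a polynomial map $f$ of degree $1\le D=o(a)$. The Hermite expansion gives $\mathbb E\|f(X)-f(X')\|^2\le2Ds\,\mathbb E\|f(X)\|^2$. The reporter is then stable, with $s=(aD)^{-1/2}$.

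**Theorem 4** (Fast forging). *Under Assumptions 1 and 2, let $0<\mu\le(1-\epsilon)\mu_{\rm st}$. Algorithm 1 with $\eta=\epsilon/12$ forges $\mu$ and is stable. It uses polynomially many real operations and, with probability tending to one, reads $O(Nm+Mn)$ entries.*

The algorithm also works when the pool is only slightly larger than the table.

**Theorem 5** (Fixed selection ratio). *Under Assumption 1, let $n=m\to\infty$, $N=M$, and $N/n\to r\in(1,\infty)$. There are constants $c_r,C_r>0$ such that Algorithm 1 with $\eta=1/12$ forges every $0<\mu\le c_r/\sqrt n$, while the conservative $p$-value has power tending to one for $\mu\ge C_r/\sqrt n$.*

### 5.2 Testing against stable reporters

**Theorem 6** (Limit of stable reporters). *Under Assumptions 1 and 2, a test based on the row and column sums certifies every $\mu\ge(1+\epsilon)\mu_{\rm st}$ against all stable reporters.*

When $b\ge n$, this test requires almost every dataset and almost every setting to show the claimed gain on average. Suppose that the table is square and $1+\epsilon<\sqrt2$. By Theorem 2, a null pool contains tables that the test approves, with probability tending to one. No stable reporter can find one.

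## 6 Conclusion

For large square tables of independent normal results, no examination of the report lowers the threshold of the conservative $p$-value by a constant factor. Below that threshold, an inspector must rely on fresh results. Under Assumption 2, the threshold can be lowered for elongated tables, and by exactly $\sqrt2$ for square tables if the reporter is stable.

Three questions remain open:

- **Fixed ratios:** the sharp constant in Theorem 5.
- **Dependence:** pools with effects shared along rows or columns.
- **General algorithms:** whether a polynomial-time reporter can forge beyond $\mu_{\rm st}$ for square tables.

## A Lemmas

Inequalities in the proofs are asserted for all sufficiently large dimensions. Implied constants may depend on fixed parameters such as $\epsilon$.

**Fact 1** (Standard bounds).

1. $\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$.
2. A sum of independent Bernoulli variables with mean at most $u$ is at least $v>0$ with probability at most $(eu/v)^v$.
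3. $\binom N{xn}\le e^{xa+n}$ and $\binom M{ym}\le e^{yb+m}$ for $x,y\in[0,1]$.
4. For a standard normal vector $X$, let $L_\theta=e^{\langle\theta,X\rangle-\|\theta\|^2/2}$. Then $\mathbb E|L_\theta-L_{\theta'}|\le\|\theta-\theta'\|$.

**Fact 2** (Thresholds). Let $g=\sqrt{2(k+h)}$ and $\nu=\sqrt m\,\mu_{\rm st}=g-\sqrt{2h}$. Since $k/\nu=(g+\sqrt{2h})/2$,

$$\frac k\nu-\frac\nu2=\sqrt{2h},\qquad g\nu-\frac{\nu^2}2=k,\qquad k\le g\nu\le2k,\qquad \nu^2\le\frac{2k^2}{k+h}\le 2k.$$

Also $ne^{-h}\le b$. Concavity of $x\mapsto\sqrt{x+h}-\sqrt h$ gives $\mu_{\rm st}\le\mu_*\le(1+b/a)\mu_{\rm st}$. Under Assumption 2, $n+m=o(a)$.

**Lemma 1** (First passage). *Let $S_j$ be a walk from $0$ with independent $\mathcal N(\mu^2/2,\mu^2)$ steps. Let $\tau$ be the first time it reaches an independent level uniform on $[c,c+w]$, where $c,w>0$. If $\mu\sqrt j\le\sigma$ and $1\le z\le c/\sigma-\sigma/2$, then*

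$$\mathbb P[\tau=j]\le\frac{1+1/c}{w}\,\mu^2ze^{-z^2/2}.$$

*Proof.* Let $R_j=\max_{0\le i\le j}S_i$. The event $\tau=j$ requires that $S_j\ge c$ and that the level lie in $(R_{j-1},R_j]$. Hence

$$w\,\mathbb P[\tau=j]\le\mathbb E[R_j-R_{j-1};\,S_j\ge c].$$

We evaluate this by Dyson's argument in [Kac54]. On $\{S_j\ge c\}$ we have $R_j=S_1+R'$, where $R'=\max_{1\le i\le j}(S_i-S_1)$. By exchangeability of the steps, $(R',S_j)$ has the law of $(R_{j-1},S_j)$. The expectation therefore equals

$$\mathbb E[S_1;S_j\ge c]=\frac1j\mathbb E[S_j;S_j\ge c]=\mu^2\Big(\frac{\bar\Phi(y)}2+\frac{\phi(y)}u\Big),$$

where $u=\mu\sqrt j$ and $y=c/u-u/2\ge z$. We have $\bar\Phi(y)\le y\phi(y)$. Considering $u\ge1$ and $u<1$ separately gives $1/u\le\frac32y(1+1/c)$. The claim follows because $2\phi(y)\le e^{-y^2/2}$ and $ye^{-y^2/2}$ decreases on $[1,\infty)$. ∎

**Lemma 2** (Overlap). *Fix $C>0$ and let $\psi(x)=\min(|x|,Cx^2)$. Let $K=\lfloor N/n\rfloor\to\infty$, $nf\sim{\rm Bin}(n,1/K)$, and $x=(Kf-1)/(K-1)$. Then $\mathbb E e^{(1-\epsilon/2)a\psi(x)}\to1$.*

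*Proof.* Put $V=a\psi(x)$. Then $\mathbb EV\le Ca\,\mathbb Ex^2=Ck/(K-1)\to0$, so it suffices to prove uniform integrability.

Let $D$ be the relative entropy of Bernoulli$(f)$ with respect to Bernoulli$(1/K)$. If $x\ge K^{-\epsilon/8}$, then $f\ge x$ and

$$D\ge f\log(fK/e)\ge(1-\epsilon/4)kx.$$

Otherwise $\max(f,1/K)\le2K^{-\epsilon/8}$, and

$$D\ge\frac{(f-1/K)^2}{2\max(f,1/K)}\ge\frac{K^{\epsilon/8}x^2}{16}\ge Ckx^2.$$

In both cases $nD\ge(1-\epsilon/4)V$. Chernoff's bound $\mathbb P[nD\ge v]\le2e^{-v}$ gives $\mathbb P[V\ge v]\le2e^{-(1-\epsilon/4)v}$, as required. ∎

We compare Algorithm 1 with an *ideal run*. Put each row in $\hat I$ with probability $p$ and each column in $\hat J$ with probability $q$, independently. Fill $\hat I\times\hat J$ with independent $\mathcal N(\mu,1)$ entries. Run the algorithm on these lines only, but accept every line when it is decided. The run *overflows* if, when decided, some row has $pe^S>1$ or some column has $qe^S>1$.

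**Lemma 3** (Two-sided rejection sampling). *The laws of $(\hat I,\hat J,X_{\hat I\times\hat J})$ in the ideal run and in the real run on a null pool differ in total variation by at most the probability of overflow.*

*Proof.* Fix sets $A$ of rows and $B$ of columns. Let $\omega$ consist of $X_{A\times B}$ and the levels and deadlines of these lines. Relative to the null law of $\omega$, the ideal run gives the outcome $(A,B,\omega)$ the density

$$p^{|A|}(1-p)^{N-|A|}\,q^{|B|}(1-q)^{M-|B|}\exp\sum_{A\times B}\Big(\mu X_{ij}-\frac{\mu^2}2\Big).\tag{A.1}$$

The real density is $\mathbb P[\hat I=A,\hat J=B\mid\omega]$.

The value of $\omega$ determines the lists at every stage of the ideal run. Undecided and discarded lines do not affect other lines. By induction over the stages, the real run accepts exactly $A$ and $B$ if and only if, when each line is run against the ideal lists, those in $A$ and $B$ are accepted and the others are discarded. Given $\omega$, these events are independent. Indeed, an inside line uses only its coin. An outside row $i$ uses its own draws and $X_{\{i\}\times B}$, and an outside column $j$ uses its own draws and $X_{A\times\{j\}}$.

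Suppose that $\omega$ does not overflow. Each entry of $A\times B$ enters exactly one decision score, that of the later of its row and column. So the inside lines are all accepted with probability $p^{|A|}q^{|B|}$ times the exponential in (A.1).

For an outside row, $e^S$ is a martingale of mean one, and the decision occurs at a bounded stopping time. The row is therefore discarded with probability $1-\mathbb E\min(1,pe^S)\ge1-p$. Likewise an outside column is discarded with probability at least $1-q$. Thus the real density is at least (A.1) whenever there is no overflow, which proves the claim. ∎

**Lemma 4** (No overflow). *Suppose that $n,m\to\infty$, that $k,l$ are bounded away from zero, that $\log l\le O(k)$, and that $0<\mu\le\mu_{\rm st}$. Let $0<\bar n\le l/\mu^2$. Let $\pi_1$ bound $\mathbb P[\tau=j]$ in Lemma 1 for row levels and $j\le\bar m$. Let $\pi_2$ bound it for column levels and $j\le\bar n$. If*

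$$\bar m\pi_1\le\frac12,\qquad \bar n\pi_2\le\frac1{32},\qquad \bar n\log\frac{\bar n}{12e\,nm\pi_1}\ge m,\tag{A.2}$$

*then Algorithm 1 forges $\mu$. Moreover, $n\le|\hat I|\le2n$ and $m\le|\hat J|\le\bar m$ with probability tending to one.*

*Proof.* We work in the ideal run. By binomial concentration, with probability tending to one the stated size bounds hold and at most $2m/T$ columns of $\hat J$ share any deadline. Condition on $\hat I$, $\hat J$ and deadlines with these properties. The ideal report then has law $Q_\mu$. By Lemma 3, it suffices to show that overflow has probability $o(1)$.

Before a stage, let the *history* consist of the decided lines, their decision times and levels, and the entries between decided rows and decided columns. The only constraint that the history imposes on an undecided line is that it was not urgent at its previous check. This involves only its level and its entries along the list at that check. These sets of variables are disjoint for different lines. Given the history, the undecided lines thus have independent levels and paths, distributed as in Lemma 1 and conditioned only on this constraint.

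Call a batch of decided columns *large* if its size exceeds $3m/T$. Call a batch of rows decided before round $T$ large if its size exceeds $\bar n/T$. Consider a stage with no earlier large batch. By (A.2), each conditioning event above has probability at least $1/2$.

At a column stage, the expected number of urgent columns is at most $2m\cdot2\pi_2\bar n/T\le m/(8T)$. By Fact 1, the batch is large with probability at most $(e/8)^{m/T}\le e^{-m/T}$. At a row stage, the expected number of urgent rows is at most $2n\cdot2\pi_1\cdot3m/T$. The batch is large with probability at most

$$(12e\,nm\pi_1/\bar n)^{\bar n/T}\le e^{-m/T}.$$

So the probability of any large batch is at most $2Te^{-m/T}\to0$.

At a stage with no earlier large batch, the increment of an undecided line's score since its previous check is conditionally $\mathcal N(V/2,V)$. For a row, Fact 2 gives $V\le3m\mu^2/T\le6k^2/((k+h)T)$. The increment exceeds $\eta k$ with probability at most $e^{-\eta^2(k+h)T/48}$. For a column, $V\le l/T$, and the increment exceeds $\eta l$ with probability at most $e^{-\eta^2lT/8}$. Since $\log n\le h+\log m+\log l$, a union bound over at most $2nT$ row checks and $2mT$ column checks gives $o(1)$.

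Before its last increment, the score of a line was below its level. With probability tending to one, every row is therefore decided with $S\le(1-\eta)k$, so that $pe^S\le(1+n^{-1/3})e^{-\eta k}<1$. The same argument applies to columns. ∎

## B Proofs

### B.1 Proof of Theorem 1

Let $\hat\mu_{\rm top}$ be the largest average of an $n\times m$ subtable of a null pool. By Fact 1,

$$\mathbb P\Big[\hat\mu_{\rm top}>\sqrt{2(a+b+2n+2m)/(nm)}\Big]\le e^{-n-m}.\tag{B.1}$$

This cutoff is $(1+o(1))\mu_{\rm con}$. An honest average has standard deviation $(nm)^{-1/2}=o(\mu_{\rm con})$.

*Part 1.* It remains to show that $\hat\mu_{\rm top}\ge(1-o(1))\mu_{\rm con}$ in probability. Passing to subsequences, assume that $b/a\to0$ or that $b/a$ is bounded away from zero. In the first case, fix the columns and take the best $n$ rows. Their average is at least $(1-o(1))\sqrt{2k/m}$, because $N\bar\Phi(c\sqrt{2k})/n\to\infty$ for each $c\in(0,1)$. In the second case $h=0$ eventually, and the claim follows from Theorem 2, whose proof does not use Theorem 1.

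*Part 2.* Approve if the average exceeds the cutoff in (B.1). If $b<n$, put $t=\bar\Phi^{-1}(b/N)$, and also approve if at least $8b$ row sums exceed $t\sqrt m$. On a null pool, a union bound over column sets shows that the second rule approves with probability at most $e^{b+m}(e/8)^{8b}\to0$.

For the power, pass to subsequences. If $h/k\to0$, then $\mu_*\sim\mu_{\rm con}$ and the first rule suffices. Otherwise we may assume $\sqrt{2h}\ge cg$ for a constant $c\in(0,\epsilon]$. Then $b/N=e^{-k-h}$, so $t\sim g$. Put $u=(1+c)\nu\le\mu\sqrt m$. By Fact 2 and $\nu\le g$,

$$tu-\frac{u^2}2=k+c\nu\Big(\sqrt{2h}-\frac{c\nu}2\Big)+o(k)\ge k+\frac{c^2k}2+o(k).$$

The number of honest row sums above $t\sqrt m$ is binomial, with mean at least

$$n\bar\Phi(t-u)\ge n\bar\Phi(t)e^{tu-u^2/2}\ge be^{\Omega(k)}.$$

It exceeds $8b$ with probability tending to one. ∎

### B.2 Proof of Theorem 2

We use whichever of two reporters is closer to $Q_\mu$, so we may again pass to subsequences. If $b/a\to0$, then $\mu\le(1-\epsilon/2)\mu_{\rm st}$ by Fact 2, and Theorem 4 applies. It is proved independently in Section B.4. Assume from now on that $b\ge\kappa a$ for a constant $\kappa>0$. Then $h=0$ and $\mu_*=\mu_{\rm con}$.

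**The reporter.** Form $n$ blocks of $K=\lfloor N/n\rfloor$ rows and $m$ blocks of $K'=\lfloor M/m\rfloor$ columns, ignoring leftover lines. A *selection* chooses one line from each block. Let the vector $u$ equal $1$ on the chosen rows and $-1/(K-1)$ on the others. Define $v$ for the columns in the same way with $K'$. Identify the selection with $\theta=\mu uv^{\mathsf T}$. Writing $H=a+b$, every selection has

$$\lambda^2:=\|\theta\|^2=\mu^2nm\frac K{K-1}\frac{K'}{K'-1}\le2(1-\epsilon)H.$$

The reporter draws a selection with probability proportional to $e^{\langle\theta,X\rangle}$.

Suppose that $X$ were a uniformly random $\theta$ plus standard normal noise. The reporter would then sample from the posterior, so its selection and $X$ would have the joint law of $\theta$ and $X$. Since $\theta=\mu$ on the selected entries, the report would have law exactly $Q_\mu$. This law of $X$ has density $L=\mathbb E_\theta L_\theta$ relative to the null law. It therefore suffices to prove $\mathbb E|L-1|\to0$ on a null pool.

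**Truncation.** Put $C=4/\kappa\ge2H/b$ and $\gamma=\epsilon/(2C)$. For sets $A$ of row blocks and $B$ of column blocks, let $\theta^{A,B}$ equal $\theta$ on $A\times B$ and zero elsewhere. Define

$$G_\theta=\{\langle\theta^{A,B},X-\theta\rangle\le\gamma H\text{ for all }A,B\},\qquad \tilde L=\mathbb E_\theta[L_\theta\mathbf 1_{G_\theta}].$$

By a change of measure and a union bound, $\mathbb E(L-\tilde L)\le2^{n+m}e^{-\gamma^2H/4}\to0$. It remains to prove $\mathbb E\tilde L^2\le1+o(1)$, since then $\tilde L\to1$ in $L^2$.

**Second moment.** Let $\theta,\theta'$ be independent uniform selections. Let $A,B$ be the sets of blocks on which they agree, and let $w=\theta^{A,B}$. Put

$$x=\frac{K|A|/n-1}{K-1},\qquad y=\frac{K'|B|/m-1}{K'-1}.$$

Direct computation gives $\langle\theta,\theta'\rangle=\lambda^2xy$ and $\langle w,\theta\rangle=\langle w,\theta'\rangle=\|w\|^2=\lambda^2|A||B|/(nm)$.

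Let $F=\log\mathbb E_X[L_\theta L_{\theta'}\mathbf 1_{G_\theta}]$. Bounding the indicator by $1$, or by $e^{\gamma H-\langle w,X-\theta\rangle}$, gives respectively

$$F\le\lambda^2xy,\qquad F\le\lambda^2xy-\tfrac12\|w\|^2+\gamma H.$$

Let $\psi$ be as in Lemma 2. If $|x|,|y|\ge1/C$, then $x$ and $y$ are positive, $\psi(x)=x$, $\psi(y)=y$, and $\|w\|^2\ge\lambda^2xy$. The second bound gives

$$F\le(1-\epsilon)Hxy+\gamma H\le(1-\epsilon/2)(ax+by).$$

Otherwise $|xy|\le\psi(z)/C$ for $z=\max(|x|,|y|)$, and the first bound gives $F\le(1-\epsilon)b\,\psi(z)$. In both cases,

$$F\le(1-\epsilon/2)\big(a\psi(x)+b\psi(y)\big).$$

The variables $x$ and $y$ are independent. Lemma 2, applied to rows and to columns, gives $\mathbb E\tilde L^2\le\mathbb Ee^F\le1+o(1)$. ∎

### B.3 Proof of Theorem 3

Replace the report by an independent table of law $Q_\mu$. This changes probabilities by $o(1)$ for the forger on a null pool. It changes nothing for the honest reporter at $\mu$. The inspector is now a randomized test between $\mathcal N(0,1)^{\otimes N_I}$ and $\mathcal N(\mu,1)^{\otimes N_I}$. Both claims follow from the Neyman–Pearson lemma, since $\Pi$ is continuous in $\alpha$ uniformly over $\mu\sqrt{N_I}$. ∎

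### B.4 Proof of Theorem 4

**Forging.** We verify the conditions of Lemma 4. For rows, apply Lemma 1 with $c=(1-\epsilon/4)k$, $w=\eta k$, and $\sigma=(1-\epsilon/2)\nu\ge\mu\sqrt{\bar m}$. By Fact 2,

$$\frac c\sigma-\frac\sigma2\ge\Big(1+\frac\epsilon4\Big)\frac k\nu-\frac\nu2\ge\sqrt{2h}+\frac{\epsilon g}8=:z.$$

Here $z\le2g$ and $z^2/2\ge h+\epsilon^2g^2/128$. We may therefore take

$$\pi_1=\mu^2e^{-h-\gamma k},\qquad\gamma=\epsilon^2/100.$$

For columns, take $\bar n=l/(4\mu^2)$. Lemma 1 applies with $c\ge3l/4$, $\sigma=\sqrt l/2$ and $z=\sqrt l$, and allows $\pi_2=\mu^2\sqrt l\,e^{-l/2}$.

Since $m\mu^2\le2k$, both $\bar m\pi_1$ and $\bar n\pi_2$ tend to zero. Using $ne^{-h}\le ml$, we also have

$$\frac{nm\pi_1}{\bar n}\le16k^2e^{-\gamma k},\qquad\bar n\ge\frac{lm}{8k}.$$

The last expression in (A.2) is thus at least $\gamma lm/16\ge m$. Hence the algorithm forges $\mu$. It reads only entries of accepted lines, which gives the bound on the number of entries.

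**Stability.** We compare the output with that of a simpler rule. For a set $B$ of columns, let $L_i(B)=\exp\sum_{j\in B}(\mu X_{ij}-\mu^2/2)$. Using the same coins, define

$$J_0=\{\text{columns }j:U_j\le q\},\qquad I_0=\{\text{rows }i:U_i\le pL_i(J_0)\}.$$

Until a given line is decided, the run agrees with the run on the pool with that line deleted. The latter is independent of the line's entries and draws. In each estimate below we condition on this deleted run, which fixes the lists. The estimates also hold for pools from which lines have already been deleted, with the same parameters.

Put $\delta=\bar m\pi_1=o(1)$. Since $\log l=o(k)$,

$$n\delta\mu^2\le8k^2le^{-\gamma k}=e^{-\Omega(k)}.$$

For a row, a change of measure at its decision time gives $\mathbb E[e^S;\text{urgent}]\le\delta$. The expected number of rows accepted before round $T$ is therefore at most $Np\delta\le2n\delta$.

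The score of a column involves only these rows. By optional stopping for the submartingale $|e^S-1|$, Fact 1 and Jensen's inequality, $\mathbb E|e^S-1|\le\mu\sqrt{2n\delta}$. Hence

$$\mathbb E|\hat J\triangle J_0|\le Mq\,\mu\sqrt{2n\delta}\le me^{-\Omega(k)}.$$

For a row $i$, let $J^-$ be the final column set of the run without it. Its decision score satisfies $e^S=L_i(J^-)$ unless it is decided before round $T$. On that event, each side has expectation at most $\delta$. Thus

$$\mathbb E|e^S-L_i(J_0)|\le2\delta+\mu\sqrt{\mathbb E|J^-\triangle J_0|}=o(1),$$

and $\mathbb E|\hat I\triangle I_0|=o(n)$.

Take $s=1/(k\sqrt n)$, so that $sa=\sqrt n\to\infty$. Replacing $X$ by $X'$ leaves $J_0$ unchanged. By Fact 1 applied to $(X,Z)$, it changes $L_i(J_0)$ in $L^1$ by at most $\mu\sqrt{2s\,\mathbb E|J_0|}\le\sqrt{8ks}\to0$. So $I_0$ changes by $o(n)$ elements in expectation. It follows that $\hat I$ and $\hat J$ change by $o(n)$ and $o(m)$ elements. Inserting one element into a set of size at least $n$ replaces at most one of its $n$ smallest elements. The distance between the two reports therefore tends to zero in probability. ∎

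### B.5 Proof of Theorem 5

Here $k=l\to\log r>0$, and $\mu_{\rm st}$ has order $n^{-1/2}$. Take $\bar n=n$. If $c_r$ is small enough, then $\mu\le\mu_{\rm st}$, $\bar n\mu^2\le l$, and Lemma 1 applies with $\sigma=2c_r$ and $z=1$. It allows $\pi_1=\pi_2=C\mu^2\le Cc_r^2/n$, where $C$ depends only on $r$. Decreasing $c_r$ gives (A.2), so Lemma 4 proves the first claim.

The second claim follows from (B.1), whose cutoff is $O(n^{-1/2})$, because an honest average has standard deviation $1/n$. ∎

### B.6 Proof of Theorem 6

When $b<n$, use the test of Theorem 1. In that case $b/a<1/k\to0$, so $\mu_*\sim\mu_{\rm st}$. Assume now that $b\ge n$, so that $\mu_{\rm st}^2=2a/(nm)$.

**The test.** Put $\mu_1=(1+\epsilon)\mu_{\rm st}$ and $\delta=\epsilon/10$. Let $\bar Y_{i\cdot}$ and $\bar Y_{\cdot j}$ be the row and column averages. Approve if

$$\frac1n\sum_i(\mu_1-\bar Y_{i\cdot})_++\frac1m\sum_j(\mu_1-\bar Y_{\cdot j})_+\le\delta^2\mu_1.\tag{B.2}$$

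Under $Q_\mu$ with $\mu\ge\mu_1$, the left side has mean at most $m^{-1/2}+n^{-1/2}$. This is $o(\mu_1)$, since $m\mu_1^2\ge2k$ and $n\mu_1^2\ge2l$. So the power tends to one.

Suppose that, along a subsequence, a stable reporter is approved on a null pool with probability at least a constant $\rho>0$. Let $s$ be as in Definition 2. Put $w=\lceil3/s\rceil$ and $R=\lceil3/(\epsilon\delta)\rceil$. Let $W$ be the least power of two with $W\ge Rw$, so that $W=o(a)$. Generate null pools $X^0,\dots,X^W$ by repeating the perturbation of Definition 2, and run the reporter on each with one common seed. Let $E$ be the event that all the reports are approved and consecutive choices are at distance at most $\delta$.

**Lower bound on $\mathbb P[E]$.** We follow [HS25]. Two consecutive pools are conditionally independent and identically distributed given an Ornstein–Uhlenbeck midpoint. Conditioning also on the seed, Jensen's inequality shows that both reports are approved with probability at least $\rho^2$. By stability, a single step meets the requirements of $E$ with probability at least $\rho^2/2$.

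By reversibility, the two halves of a path, read from its middle, are independent and identically distributed given the seed and the middle pool. The probability for a path of length $2j$ is thus at least the square of that for length $j$. Hence

$$\mathbb P[E]\ge(\rho^2/2)^W=e^{-o(a)}.\tag{B.3}$$

**Upper bound on $\mathbb P[E]$.** Given at most $R$ earlier choices of $(I,J)$, call a line *new* if it belongs to none of them. A choice with $xn$ new rows and $ym$ new columns has *novelty* $d=x+y$. By Fact 1, the number of choices with given $x,y$ is at most

$$2^{R(n+m)}\binom N{xn}\binom M{ym}\le e^{ad+o(a)},\tag{B.4}$$

and there are $e^{o(a)}$ possible pairs $(x,y)$. Set $t_0=0$. Let $t_{r+1}$ be the first time after $t_r$ at which the novelty relative to the choices at $t_0,\dots,t_r$ is at least $\delta$. On $E$, the novelty at that time is at most $2\delta$.

We first show that these times exist. Outside an event of probability $(W+1)e^{2a-4a+o(a)}$, no $n\times m$ subtable of any $X^t$ has average above $2\mu_1$. Suppose that $r<R$ and $t_r\le rw$. Since $t_r$ is a stopping time,

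$$X^{t_r+w}=e^{-sw}X^{t_r}+\sqrt{1-e^{-2sw}}\,Z,$$

where $Z$ is a null pool independent of the past and $e^{-sw}\le1/20$. An approved report has average at least $\mu_1/2$. So if $E$ holds and $t_{r+1}>t_r+w$, then $Z$ has average at least $0.4\mu_1$ on a choice of novelty below $\delta$. By (B.4), this has probability at most $e^{(\delta-0.16)a+o(a)}$. Therefore, outside an event of probability $e^{-\Omega(a)}$, the event $E$ implies $t_R\le W$.

Now fix deterministic times $t_0,\dots,t_R$ and deterministic choices whose successive novelties $d_1,\dots,d_R$ lie in $[\delta,2\delta]$. In the $r$-th table, let $G_r$ be the total of the sums of its new rows and the sums of its new columns. The positions involved lie in no earlier choice, so $G_1,\dots,G_R$ are independent centered normal variables. Moreover,

$$\operatorname{Var}G_r=nm(x+y+2xy)\le nm\,d_r(1+\delta).$$

By (B.2), approval requires $G_r\ge nm\mu_1(d_r-\delta^2)\ge nm\mu_1d_r(1-\delta)$. The probability of this is at most

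$$\exp\Big(-\frac{(1+\epsilon)^2(1-\delta)^2}{1+\delta}\,ad_r\Big)\le e^{-(1+\epsilon)ad_r}.$$

Sum over the times, the initial choice, and the later choices using (B.4). The total is at most

$$(W+1)^R\,e^{2a+o(a)}\big(e^{-\epsilon\delta a+o(a)}\big)^R\le e^{-a+o(a)}.$$

Hence $\mathbb P[E]\le e^{-\Omega(a)}$, which contradicts (B.3). ∎
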